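# When Dynamic Communities Can Be Identified Online Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tantipathananandh, Berger-Wolf and Kempe explain a sequence of observed gatherings by coloring individuals with communities. An individual pays $\alpha$ to switch community, $\beta_1$ to miss its community's gathering, $\beta_2$ to attend another one, and $\gamma$ for each additional color. For all $\alpha,\beta_1,\beta_2>0$, we determine when this problem has a bounded competitive ratio: exactly when $\min(\alpha,\beta_2)/\beta_1$ is bounded. Our algorithm is deterministic and runs in polynomial time, and the lower bound also covers randomized algorithms.

When $\beta_2=O(\beta_1)$, the ratio is a constant independent of the switching cost, even if the observations are arbitrary graphs on the population. If also $\gamma=O(\alpha)$, we obtain an offline constant-factor approximation with no additive term. As a consequence, one can maintain an $O(c)$-approximate correlation clustering of a changing unweighted graph on $n$ vertices with $O(S^*+n)$ switches, where $S^*$ is the least number of switches in any sequence of $c$-approximate clusterings.

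**Keywords:** Dynamic Social Networks, Community Identification, Correlation Clustering, Competitive Analysis.

## 1. INTRODUCTION

A person seen with a new circle of friends may have joined them, or may only be visiting. A method for identifying dynamic communities must make this judgment for everyone at once, while the circles themselves change. Consider a club that replaces one member each week and always has a few guests. Following every snapshot turns each guest into a member. Aggregating the snapshots merges people who never met. A fixed time window is also problematic, since another club may meet a hundred times less often.

Tantipathananandh, Berger-Wolf and Kempe [18] expressed this tradeoff as an optimization problem, COMMUNITY INTERPRETATION. They proved it APX-hard and proposed heuristics. They left three questions open: whether there are provable guarantees, whether observations can be arbitrary graphs instead of disjoint groups, and whether the methods scale.

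The closest subsequent work is by Tantipathananandh and Berger-Wolf. In [16], they used matchings and path covers to obtain offline approximation factors independent of the input size. These factors depend on the cost parameters, and they deteriorate as switching becomes expensive relative to a single error. That is the regime in which evidence has to be combined over many observations. In [17], they formulated the problem for arbitrary graphs and gave a heuristic based on semidefinite programming. This formulation is correlation clustering [2] over time, with a charge for each vertex that changes cluster. Chen et al. [9] studied the parameterized complexity of a budgeted variant. To our knowledge, no approximation factor independent of the switching cost and the input size was known in either model, even offline with equal error costs.

Other work on changing clusterings uses different benchmarks. In online correlation clustering [11, 13, 14], vertices arrive and the relations among earlier vertices stay fixed. Dynamic algorithms [5] maintain a good clustering of the current graph with small update time. Competitive recourse, which compares the number of changes with the best offline sequence, has been studied for packing and covering problems [4] and for center-based clustering [6]. Coester, Huang and Mitzenmacher [12] give $O(k)$-competitive algorithms for moving $k$ centers in a metric space. In our setting, there is no underlying metric, and the number of communities is unrestricted.

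In this paper, we remove the dependence on the switching cost, deterministically and without knowledge of the future. If a visit costs at most a constant times an absence, our algorithms are constant-competitive both for groups and for arbitrary graphs. For groups, we characterize the positive cost settings with a bounded competitive ratio. For groups with equal error costs and no color cost, we also give a randomized 18-competitive algorithm that runs in linear time.

The algorithms rest on one observation. Represent a clustering by the matrix that has entry $1/|C|$ for pairs inside a community $C$. Then splitting off a set $g$ as its own community brings this matrix closer, in $\ell_1$, to *every* symmetric matrix that fits $g$ substantially better. We can therefore track a moving average of the observations and repair the clustering locally, without matching communities between time steps.

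Section 2 states the results and proves the lower bounds. Sections 3 and 4 treat groups and graphs with equal error costs, and Section 5 treats general costs. Section 6 derives the offline and recourse guarantees.

## 2. PRELIMINARIES

### 2.1 Problem Formulation

There is a set $X$ of $n$ individuals, observed at times $t=1,\dots,T$. An *interpretation* gives every individual a color at every time. A *switch* is a change of one individual's color between consecutive times.

**Group model [18].** Observation $t$ is a collection $P_t$ of disjoint nonempty *groups*, which need not cover $X$. The interpretation also colors the groups, and groups of the same time step must receive distinct colors. Let $C$ be the possibly empty set of individuals having the color of a group $g$ at that time. Each member of $C\setminus g$ is an *absence*, and each member of $g\setminus C$ is a *visit*.

**Graph model [17].** Observation $t$ is an arbitrary unweighted graph $G_t$ on $X$. An *absence* is a nonadjacent pair with equal colors, and a *visit* is an edge whose ends have different colors.

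Absences and visits are both called *errors*. Given rational $\alpha,\beta_1,\beta_2>0$ and $\gamma\ge0$, the costs are:

- **i-cost:** $\alpha$ per switch.
- **g-cost:** $\beta_1$ per absence and $\beta_2$ per visit.
- **c-cost:** $\gamma$ per individual for each color it uses after its first.

The *basic cost* is the i-cost plus the g-cost. We write $\mathrm{OPT}$ for the minimum total cost and $\mathrm{OPT}_0\le \mathrm{OPT}$ for the minimum basic cost. The numbers of switches and errors of an algorithm are $S$ and $E$. Those of a comparison interpretation $f^*$ are $S^*$ and $E^*$. A subscript $t$ restricts a count to time $t$.

An *online* algorithm fixes the colors for time $t$ after seeing observation $t$ and before seeing the next one. It is *$c$-competitive* if, for every $n$, its expected cost is at most $c\cdot\mathrm{OPT}$ plus a term depending only on $n$ and the parameters.

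### 2.2 Complexity of the Problem

Define

$$\kappa=\max\Big(1,\frac{\min(\alpha,\beta_2)}{\beta_1}\Big)\ \text{ for groups},\qquad \kappa=\max\Big(1,\frac{\beta_2}{\beta_1}\Big)\ \text{ for graphs}.$$

All constants hidden in $O(\cdot)$ are absolute.

**THEOREM 1.** *In both models, there is a deterministic polynomial-time online algorithm with basic cost $O(\kappa\cdot\mathrm{OPT}_0+\alpha n)$ and c-cost at most $2\gamma n^2$. In particular, it is $O(\kappa)$-competitive.*

**THEOREM 2.** *In the group model, fix any parameters with $\kappa\ge4$. Every deterministic online algorithm has competitive ratio at least $\sqrt\kappa/4$. Every randomized one has ratio at least $\lfloor\log_4\kappa\rfloor/16$, even against an oblivious adversary.*

Thus a family of cost settings admits a bounded competitive ratio in the group model if and only if $\kappa$ is bounded on it. The c-cost does not enter this criterion because it is absorbed by the additive term. It does enter the offline guarantee, which has no such term.

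**THEOREM 3.** *In both models, an interpretation of total cost $O(\kappa(1+\gamma/\alpha))\cdot\mathrm{OPT}$ can be found in deterministic polynomial time.*

The last result bounds the errors at every single time.

**THEOREM 4.** *Suppose that graphs $G_t$ on $X$ arrive with budgets $k_t$, and that some interpretation makes $S^*$ switches and at most $k_t$ errors at each time $t$. A deterministic polynomial-time online algorithm makes $O(k_t)$ errors at each time $t$ and $O(S^*+n)$ switches in total.*

We prove the lower bounds first. They adapt cycle and component-merging arguments familiar from online recoloring [1].

**PROOF OF THEOREM 2.** Put $\mu=\min(\alpha,\beta_2)$, so that $\beta_1=\mu/\kappa$.

*Deterministic algorithms.* Let $n=\lceil\sqrt\kappa\rceil$. Consider the observations $H_j=\{\{j,j+1\}\}$ for $j<n$, and $H_n=\{\{1\},\{n\}\}$. In every coloring, either two consecutive individuals differ or individuals $1$ and $n$ agree. Hence some $H_j$ forces a visit. The adversary presents such an observation for the algorithm's current coloring, so the algorithm pays at least $\mu$ in each step after the first.

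For $1\le k\le n$, color $1,\dots,k$ red and the rest blue. Only $H_k$ forces a visit under this coloring. It can be handled by one visit, or by recoloring one individual for that step, at cost $\min(\beta_2,2\alpha)\le2\mu$. There are at most $n$ absences per step. Averaging over $k$ gives

$$\mathrm{OPT}\le T(2\mu/n+\beta_1n)+\gamma\le4\mu T/\sqrt\kappa+\gamma .$$

Letting $T$ grow proves the first claim.

*Randomized algorithms.* Let $R=\lfloor\log_4\kappa\rfloor$. Place two individuals at each vertex of the cube $\{0,1\}^R$, so $n=2^{R+1}$. The input consists of independent phases. In a phase, each vertex independently chooses at random which of its individuals is secretly red and which is blue.

A phase has rounds $r=1,\dots,R$. Round $r$ goes through the $n/4$ cube edges in direction $r$. For each edge, it presents $\ell=\lceil\alpha/\beta_2\rceil$ times the observation that divides the edge's four individuals into two groups by secret color.

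Given the earlier rounds, both possible divisions for this edge are equally likely. No coloring avoids a visit under both. So with probability at least $1/2$, the coloring held before the round forces a visit. In that event, either one of the four individuals switches during the round, or the algorithm pays $\ell\beta_2\ge\alpha$. The edges of a round are disjoint. Hence each phase after the first costs at least $R\alpha n/8$ in expectation.

Following the secret colors costs at most $\alpha n$ per phase in switches, and $\gamma n$ overall in c-cost. Since $\ell\le2\alpha/\mu$, the absences of a phase cost at most

$$(Rn/4)\,\ell\,\beta_1n\le\alpha n\,R2^R/\kappa\le\alpha n .$$

Over many phases, the ratio is at least $R/16$. □

## 3. FINDING COLORINGS FOR GROUPS

In this section and the next, $\beta_1=\beta_2=1$, the switching cost $\alpha$ is arbitrary, and we bound only the basic cost.

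### 3.1 Communities as Matrices

A *configuration* $A$ is a collection of disjoint nonempty subsets of $X$, called communities. Each community has its own color. Individuals in no community are *unaffiliated* and have private colors. Our algorithms start with everyone unaffiliated, and their cost bounds include the switches out of this initial state.

Let $Y(A)_{ij}=1/|C|$ if $i,j\in C\in A$, including when $i=j$, and let $Y(A)_{ij}=0$ otherwise. This matrix is standard in relaxations of $k$-means [15]. For a matrix or a row, $\|\cdot\|$ is the sum of the absolute values of the entries. We write $Y_t^*$ for the matrix of the partition of $X$ into the color classes of $f^*$ at time $t$.

For a nonempty set $g$ and a symmetric matrix $M$, define

$$\mathrm{in}_g(M)=\sum_{i,j\in g}\Big|M_{ij}-\frac1{|g|}\Big|,\qquad \mathrm{out}_g(M)=\sum_{i\in g,\ j\notin g}|M_{ij}|,$$

and let $e_g(M)=\mathrm{in}_g(M)+\mathrm{out}_g(M)$. Finally, let

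$$d_g(A)=\min_{C\in A\cup\{\emptyset\}}|g\triangle C| .$$

A configuration determines colors for the groups. If $d_g(A)<|g|$, give $g$ the color of a minimizing community $C$. Otherwise, give it an unused color. Then $g$ causes exactly $d_g(A)$ errors. In the first case, $g$ contains a strict majority of $C$, so disjoint groups receive distinct colors.

**LEMMA 5.** *(a) $d_g(A)\le e_g(Y(A))\le4d_g(A)$.*

*(b) One switch changes the matrix of a partition of $X$ by at most $6$ in norm.*

**PROOF.** (a) For $C\in A$, put $a=|g\cap C|$, $p=|g\setminus C|$ and $q=|C\setminus g|$. The row of an individual in $g\cap C$ contributes

$$\frac{2\max(p,q)}{\max(|C|,|g|)}=\frac{2\max(p,q)}{a+\max(p,q)}\tag{1}$$

to $e_g(Y(A))$. An unaffiliated row contributes $1$. Every row contributes at most $2$, so $e_g\le2|g|$. For every $C\in A$, we also get $e_g\le2p+2\max(p,q)\le4|g\triangle C|$. This proves the upper bound.

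If every row of $g$ contributes at least $1$, then $e_g\ge|g|\ge d_g$. Otherwise, let $C$ be the community of a row with the smallest contribution. Then $\max(p,q)<a$, and $e_g$ is at least $a+p$ times the value (1). If $q\le p$, this gives $e_g\ge2p\ge p+q$. If $q>p$, it gives

$$e_g\ge\frac{2(a+p)q}{a+q}=p+q+\frac{(q-p)(a-q)}{a+q}\ge p+q .$$

(b) Let the old and new classes have sizes $s$ and $s'$, both counting the mover. Apart from the mover's diagonal entry, the entries of these classes change by $3(s-1)/s$ and $3(s'-1)/s'$ in total. The diagonal entry changes by $|1/s-1/s'|$. The sum is at most $6$. □

Since $\|Y_1^*\|=n$, part (b) and telescoping show that every sequence of matrices with $M_0=0$ satisfies

$$\sum_t\big(\|M_{t-1}-Y_t^*\|-\|M_t-Y_t^*\|\big)\le n+6S^*.\tag{2}$$

To *extract* $g$ from $A$ is to remove the members of $g$ from their communities and make $g$ a community. Call the result $A^g$. Extraction takes only $d_g(A)$ switches. If the minimizer in $d_g(A)$ is empty, give $g$ an unused color. If it is a community $C$, give $g\setminus C$ the color of $C$, and give $C\setminus g$ one unused color.

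**LEMMA 6.** *For every symmetric matrix $M$,*

$$\|M-Y(A^g)\|\le\|M-Y(A)\|-e_g(Y(A))+2\,\mathrm{in}_g(M)+4\,\mathrm{out}_g(M).$$

**PROOF.** Write $Y=Y(A)$ and $Y'=Y(A^g)$. By the triangle inequality,

$$|M_{ij}-Y'_{ij}|-|M_{ij}-Y_{ij}|\le2|M_{ij}-Y'_{ij}|-|Y_{ij}-Y'_{ij}| .$$

Over $g\times g$, the right side sums to $2\,\mathrm{in}_g(M)-\mathrm{in}_g(Y)$. Over the entries with exactly one index in $g$, it sums by symmetry to $4\,\mathrm{out}_g(M)-2\,\mathrm{out}_g(Y)$.

The other entries change only inside the sets $C\setminus g$. If $|C\cap g|=a$ and $|C\setminus g|=q>0$, their total change is

$$q^2\Big(\frac1q-\frac1{a+q}\Big)=\frac{aq}{a+q}.$$

This equals the contribution of $C$ to $\mathrm{out}_g(Y)$. These entries therefore increase the distance by at most $\mathrm{out}_g(Y)$. Adding the three bounds proves the lemma. □

### 3.2 Smoothing and Rounding

The algorithm keeps a symmetric matrix $M$, initially zero, and a configuration $A$. At time $t$, put $\omega_i=1$ if $i$ is observed and $\omega_i=0$ otherwise. Let $w_{ij}=(\omega_i+\omega_j)/2$ and $U=Y(P_t)$.

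1. **Smooth.** Replace each $M_{ij}$ by $(\alpha M_{ij}+w_{ij}U_{ij})/(\alpha+w_{ij})$.
2. **Round.** While some $g\in P_t$ has $e_g(Y(A))>6e_g(M)$, extract $g$.

The algorithm then outputs $A$. An extracted group remains a community for the rest of the step, so it is extracted only once. The entries of $M$ stay in $[0,1]$ and have polynomial bit length.

Moving averages are common in evolutionary clustering [7, 20]. Our analysis of Step 1 is the page migration argument of Westbrook [19], applied to the mean position as in [10]. Writing $M_i$ for row $i$, define

$$F_t(M)=\sum_i\omega_i\|M_i-U_i\|=\sum_{i,j}w_{ij}|M_{ij}-U_{ij}| .$$

The second equality uses symmetry.

**LEMMA 7.** *For any weights $\omega_i\ge0$, suppose smoothing takes $M$ to $M'$. Then for every symmetric $Y$,*

$$\alpha\|M'-M\|=F_t(M')\le2F_t(Y)+\alpha\big(\|M-Y\|-\|M'-Y\|\big).$$

**PROOF.** Fix an entry, with weight $w$ and values $x,x',u,y$ in $M,M',U,Y$. The update gives $\alpha|x'-x|=w|x'-u|$. By convexity, $(\alpha+w)|x'-y|\le\alpha|x-y|+w|u-y|$. Hence

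$$w|x'-u|\le w|x'-y|+w|y-u|\le2w|y-u|+\alpha(|x-y|-|x'-y|).$$

Sum over all entries. □

**LEMMA 8.** *In the group model, the algorithm satisfies $\alpha S+E\le72E^*+54\alpha S^*+9\alpha n$ for every $f^*$.*

**PROOF.** Let $M_t$ be the matrix after time $t$, and let $L$ be $\alpha$ times the total distance traveled by $M$. Here $F_t=\sum_{g\in P_t}e_g$, so Lemma 5 gives $F_t(Y_t^*)\le4E_t^*$. By Lemma 7 and (2),

$$L=\sum_tF_t(M_t)\le8E^*+6\alpha S^*+\alpha n .$$

After rounding, $d_g(A)\le e_g(Y(A))\le6e_g(M_t)$ for each $g\in P_t$. Thus $E\le6L$.

Consider the potential $\Psi=\|M-Y(A)\|$. It starts at zero, and the motion of $M$ increases it by at most $L/\alpha$ in total. By Lemma 6, each extraction lowers it by at least

$$e_g(Y(A))-4e_g(M)\ge e_g(Y(A))/3\ge d_g(A)/3 .$$

This is a third of the number of switches made. Since $\Psi\ge0$, we get $\alpha S\le3L$. The basic cost is at most $9L$. □

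### 3.3 A Linear-Time Algorithm

With randomization, the matrix is needed only in the analysis. We combine extraction with a coin-flipping rule like that of [19].

**THEOREM 9.** *In the group model with $\beta_1=\beta_2=1$, extract each observed group independently with probability $\theta=1/(2\alpha+1)$. The expected basic cost is at most $18\,\mathrm{OPT}_0+3\alpha n$. If the output is a list of color changes and group colors, the algorithm uses $O(n+\sum_t\sum_{g\in P_t}|g|)$ operations and $O(n)$ words of memory.*

**PROOF.** Let $d=d_g(A)$ when $g$ is processed, and let $d^*$ be the number of errors of $f^*$ on $g$. Later extractions in the same step are disjoint from $g$, so they cannot increase $d_g(A)$. The expected cost due to $g$ is therefore at most $\theta\alpha d+(1-\theta)d=3\alpha\theta d$.

Let $\Phi=3\alpha\|Y(A)-Y_t^*\|$. The rows of $Y_t^*$ sum to $1$, which implies $\mathrm{out}_g(Y_t^*)\le\mathrm{in}_g(Y_t^*)$. Hence

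$$2\,\mathrm{in}_g(Y_t^*)+4\,\mathrm{out}_g(Y_t^*)\le3e_g(Y_t^*)\le12d^* .$$

By Lemmas 5 and 6, processing $g$ changes $\Phi$ by at most $3\alpha\theta(12d^*-d)$ in expectation. The amortized cost is at most $36\alpha\theta d^*\le18d^*$. Each switch of $f^*$ raises $\Phi$ by at most $18\alpha$, and initially $\Phi=3\alpha n$. This proves the cost bound.

Store the communities as linked lists with their sizes. A scan of $g$ finds a minimizer $C$ in $d_g(A)$. Since $|C|\le2|g|$, extraction takes $O(|g|)$ operations. □

## 4. FINDING COLORINGS FOR ARBITRARY GRAPHS

We first replace $G_t$ by a partition $P_t$ of $X$. The deterministic polynomial-time algorithm of Charikar, Guruswami and Wirth [8] finds a partition with at most four times the minimum number of errors on a given graph. Thus $P_t$ disagrees with $G_t$ on at most $4E_t^*$ pairs, and with $f^*$ on at most $5E_t^*$ pairs.

Let $P_t(i)$ be the part containing $i$. Call an ordered pair $(i,j)$ *crossing* if $P_t(i)\ne P_t(j)$.

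Errors now count pairs, while switches count individuals. Large parts must therefore be learned faster, and a large obsolete community must be dissolved quickly. We set $\omega_i=|P_t(i)|$ and use three steps.

1. **Smooth** as before, with the new weights.
2. **Trim.** For each crossing pair, replace $M_{ij}$ by $\max(0,M_{ij}-1/\alpha)$.
3. **Round.** Apply the following operations until neither is available.
   - If $g\in P_t$ has $e_g(Y(A))>6e_g(M)$, extract $g$.
   - If $C\in A$ and at most $|C|^2/3$ entries of $M$ on $C\times C$ are positive, *dissolve* $C$ by making its members unaffiliated.

**LEMMA 10.** *This algorithm runs in polynomial time and satisfies $\alpha S+E\le5044E^*+504\alpha S^*+84\alpha n$ for every $f^*$.*

**PROOF.** Let $L_t$ be $\alpha$ times the distance traveled by $M$ in Steps 1 and 2 at time $t$, and let $L=\sum_tL_t$. Let $M_t$ be the resulting matrix, and $Z_t$ its number of positive crossing entries. Trimming does not increase $F_t$, and every crossing entry that stays positive moves by exactly $1/\alpha$. With Lemma 7, this gives

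$$F_t(M_t)+Z_t\le L_t.\tag{3}$$

*Motion of the matrix.* By (1), row $i$ contributes to $F_t(Y_t^*)$ at most twice the size of the symmetric difference between $P_t(i)$ and the class of $i$ in $f^*$. These sizes sum to at most $10E_t^*$, so $F_t(Y_t^*)\le20E_t^*$.

Suppose trimming takes an entry from $x$ to $x'$, and let $y$ be the corresponding entry of $Y_t^*$. Then

$$\alpha|x'-x|\le2\cdot\mathbf 1[y>0]+\alpha(|x-y|-|x'-y|).$$

For $y=0$ this is an equality, and for $y>0$ it follows from $\alpha|x'-x|\le1$. At most $10E_t^*$ crossing entries have $y>0$. Combining this with Lemma 7 and (2) gives

$$L\le60E^*+6\alpha S^*+\alpha n.\tag{4}$$

*Switches.* When $C$ is dissolved, each zero entry of $M$ on $C\times C$ lowers $\Psi=\|M-Y(A)\|$ by $1/|C|$. Each positive entry raises it by at most $1/|C|$. So $\Psi$ drops by at least $|C|/3$, at the price of at most $|C|$ switches. Extractions behave as in Lemma 8. Hence $\alpha S\le3L$.

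An extraction has $d_g(A)\ge1$ by Lemma 5, so every operation lowers $\Psi$ by at least $1/3$. Since $\Psi\le n^2$, rounding stops after at most $3n^2$ operations.

*Errors.* Consider $A$ at the end of time $t$. Let $A(i)$ be the community of $i$, or the empty set if $i$ is unaffiliated. Put $\delta_i=|A(i)\triangle P_t(i)|$, and let $\varphi_i$ be the contribution of row $i$ to $F_t(Y(A))$. Here $F_t=\sum_g|g|e_g$, and no extraction is available, so

$$\sum_i\varphi_i\le6F_t(M_t).$$

Call $i$ *small* if $|P_t(i)|<|A(i)|/6$. If $i$ is not small, then $\delta_i\le6\varphi_i$. This follows from (1) if $i$ is affiliated, and from $\delta_i=\varphi_i$ otherwise.

Fix a community $C$ with $c$ members, of which $s$ are small. Let $\varphi(C)=\sum_{i\in C}\varphi_i$, and let $Z(C)$ count the positive crossing entries of $M_t$ on $C\times C$. We claim that

$$sc\le18\big(\varphi(C)+Z(C)\big).$$

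A small and a non-small member of $C$ lie in different parts of $P_t$, because their parts have different sizes. Thus every non-small member has $\delta_i\ge s$, and $s(c-s)\le6\varphi(C)$. This proves the claim if $c-s\ge c/3$.

Otherwise, the number of non-crossing pairs in $C\times C$ is at most $sc/6+(c-s)^2\le5c^2/18$. Since $C$ cannot be dissolved, more than $c^2/3$ of its entries are positive. So $Z(C)\ge c^2/18$, and the claim holds again.

Each small member has $\delta_i\le7c/6$. Summing over communities and using (3),

$$\sum_i\delta_i\le6\sum_i\varphi_i+21\Big(\sum_i\varphi_i+Z_t\Big)\le162L_t .$$

The output therefore disagrees with $P_t$ on at most $81L_t$ unordered pairs, and $E_t\le81L_t+4E_t^*$. Altogether $\alpha S+E\le84L+4E^*$, and (4) completes the proof. □

## 5. GENERAL COST SETTINGS

### 5.1 Expensive Absences

Let $\beta_2=1$ and $\beta_1=b\ge1$. Running the preceding algorithms unchanged could lose a factor $b$. We avoid this by temporarily suspending individuals who are absent too often. The rule is a version of the pricing method for vertex cover [3], with budgets that refill.

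Let $f$ be the output of the algorithm of Lemma 8 or Lemma 10, with $S$ switches and $E$ errors. At each time, individual $i$ has a *rent* $r_i$, which bounds the additional visits caused by giving it a private color. For graphs, $r_i$ is the size of its color class in $f$. For groups, $r_i=1$ if $i$ is in a group of its own color, and $r_i=0$ otherwise.

Each individual starts *active*, with a *reserve* $z_i=\alpha$. At each time, do the following.

1. Add $r_i$ to every $z_i$.
2. Make one *payment* for each current absence of $f$, in any order.
   - For a pair $\{i,j\}$ in the graph model, the payment is $\min(b,z_i,z_j)$. Subtract it from both reserves.
   - For $j$ absent from a group $g$, the payment is $\min(b,z_j,|g|-y_g)$, where $y_g$ is the sum of the earlier payments for $g$. Subtract it from $z_j$.
3. If $z_i=0$, mark $i$ *suspended*. If $z_i\ge\alpha$, reset $z_i$ to $\alpha$ and mark $i$ active. Otherwise, keep its status.
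4. Output $f$ with two changes. Each suspended individual takes a fixed color reserved for it. Each group whose payments total $|g|$ takes an unused color.

**LEMMA 11.** *In both models, if $\beta_1\ge\beta_2$, this algorithm has basic cost $O(\mathrm{OPT}_0+\alpha n)$.*

**PROOF.** Scale so that $\beta_2=1$. Let $D$ be the sum of all payments. We bound the cost in terms of $D$, and then $D$ in terms of the optimum.

*The cost is at most $\alpha S+E+7D$.* If an absence survives in the output, neither a reserve nor the allowance of a group was exhausted by its payment. That payment was therefore $b$. A recolored group causes $|g|$ visits, which equals its payments. These costs total at most $D$.

Now consider a maximal period $[t_1,t_2]$ in which $i$ is suspended. Let $t_0<t_1$ be the last time, possibly $0$, that ended with $z_i=\alpha$. No reset occurs in $(t_0,t_2]$. During this interval, the reserve falls from $\alpha$ to $0$ and ends below $\alpha$. So the amount subtracted from it is at least $\alpha$, and also at least the sum of the rents in the interval.

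The period adds at most two switches and its rents to the cost, hence at most three times the amount subtracted. The intervals $(t_0,t_2]$ of one individual are disjoint, and each payment is subtracted from at most two reserves. All suspensions thus cost at most $6D$.

*A weighted bound on the payments.* Fix an interpretation $f^*$ with $Q^*$ absences. Let $C_t(i)$ and $C_t^*(i)$ be the color classes of $i$ in $f$ and $f^*$, and put

$$h_{i,t}=\frac{|C_t(i)\setminus C_t^*(i)|}{|C_t(i)|}\in[0,1].$$

Perform the switches between two steps one at a time. A switch changes the mover's value by at most $1$. A switch of $f^*$ also affects the mover's classmates in $f$, by at most $1$ in total. A switch of $f$ affects its old and its new classmates, by at most $1$ in total for each class. Therefore

$$\sum_{i,t}|h_{i,t+1}-h_{i,t}|\le3S+2S^* .$$

Let $\pi_{i,t}$ be the amount paid from the reserve of $i$ at time $t$, and $z_{i,t}\in[0,\alpha]$ its reserve at the end of that time. Then $\pi_{i,t}\le r_{i,t}+z_{i,t-1}-z_{i,t}$. Summation by parts gives

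$$W:=\sum_{i,t}h_{i,t}\pi_{i,t}\le\sum_{i,t}h_{i,t}r_{i,t}+\alpha(n+3S+2S^*).\tag{5}$$

*Graph model.* Consider an absence $\{i,j\}$ of $f$ at time $t$. Either it is also an absence of $f^*$, or $C_t^*(i)$ and $C_t^*(j)$ are disjoint, in which case $h_{i,t}+h_{j,t}\ge1$. Hence $D\le bQ^*+W$. Moreover, $\sum_ih_{i,t}r_{i,t}$ counts the ordered pairs that are together in $f$ and apart in $f^*$. Each such pair is an error of one of them, so

$$\sum_{i,t}h_{i,t}r_{i,t}\le2(E+E^*).$$

*Group model.* Fix $g\in P_t$. Let $C$ and $C^*$ be the sets of individuals having the color of $g$ in $f$ and in $f^*$. Put $\eta_g=|g\triangle C|+2|g\triangle C^*|$, so that $\sum_g\eta_g=E+2E^*$.

If $\eta_g\ge|g|$, the payments for $g$ total at most $\eta_g$. Otherwise,

$$|C\cap C^*|-|C\setminus C^*|\ge\big(|g|-|g\setminus C|-|g\setminus C^*|\big)-\big(|C\setminus g|+|g\setminus C^*|\big)\ge|g|-\eta_g>0 .$$

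So $C^*$ contains a majority of $C$. An absent individual $j\in C\setminus g$ is then either in $C^*$, and hence an absence of $f^*$, or has $h_{j,t}\ge1/2$. It follows that

$$D\le E+2E^*+bQ^*+2W.$$

The individuals in $g$ with positive rent are those in $g\cap C$. Members of $C\cap C^*$ have $h_{i,t}=|C\setminus C^*|/|C|$. Thus

$$\sum_{i\in g\cap C}h_{i,t}\le|g\setminus C^*|+|C\setminus C^*|\le\eta_g,$$

and $\sum_{i,t}h_{i,t}r_{i,t}\le E+2E^*$.

*Conclusion.* In both models, (5) now yields

$$D=O(bQ^*+E^*+\alpha S^*+E+\alpha S+\alpha n).$$

By Lemmas 8 and 10, $E+\alpha S=O(E^*+\alpha S^*+\alpha n)$. Both $bQ^*$ and $E^*+\alpha S^*$ are at most the basic cost of $f^*$. □

### 5.2 The Remaining Parameters

**PROOF OF THEOREM 1.** Let $\mu=\beta_2$ for graphs, and $\mu=\min(\alpha,\beta_2)$ for groups. Apply Lemma 11 with the modified costs

$$\beta_1'=\max(\beta_1,\mu),\qquad\beta_2'=\mu .$$

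The modified basic cost of any interpretation is at most $\kappa$ times its true basic cost. So the output has modified basic cost $O(\kappa\,\mathrm{OPT}_0+\alpha n)$.

If $\mu=\beta_2$, its true basic cost is no larger. Otherwise, we are in the group model and $\mu=\alpha$. In this case, give each visitor the color of its group for that step. This removes all visits, creates no absence, and adds at most two switches per visit. The true basic cost is then at most twice the modified one.

Finally, at most $2n$ colors are in use at any time. Rename them online with names from $\{1,\dots,2n\}$. A color also used at the previous time keeps its name, and every other color takes a name that is currently free. Renaming preserves the errors and adds no switches. The c-cost is then at most $2\gamma n^2$. □

## 6. OFFLINE AND RECOURSE GUARANTEES

**PROOF OF THEOREM 3.** The c-cost of any interpretation is at most $\gamma/\alpha$ times its i-cost. By the reduction in Section 5.2, it therefore suffices to find an interpretation of basic cost $O(\mathrm{OPT}_0)$ when $\beta_1\ge\beta_2=1$. Write the guarantee of Lemma 11 as $K(\mathrm{OPT}_0+\alpha n)$.

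Giving every individual and every group its own color costs at most $B=n^2T$. Let $\alpha'=\min(\alpha,(K+2)B)$, and let $V\le\min(\mathrm{OPT}_0,B)$ be the optimal basic cost with switching cost $\alpha'$.

Take the least integer $N>Kn\max(1,\alpha')$, which is polynomial in $n$ and $T$. Run the online algorithm, with switching cost $\alpha'$, on $N$ copies of the input, alternately forward and reversed. An optimal interpretation can be followed back and forth without switches at the seams. So the long instance has optimum at most $NV$.

Return the algorithm's coloring on its cheapest copy, reversed if necessary. Its cost is at most

$$KV+K\alpha'n/N<KV+\min(\alpha',1).$$

Every positive basic cost is at least $\min(\alpha',1)$. Hence the returned cost is zero if $V=0$, and at most $(K+1)V$ in all cases. If $\alpha'<\alpha$, this is less than $\alpha'$. The coloring then has no switches, and costs the same under $\alpha$. □

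The next proof needs a very large switching cost, so it relies on the competitive ratio being independent of $\alpha$.

**PROOF OF THEOREM 4.** Let $K=5044$, and run the algorithm of Section 4 with $\alpha=n^2$. When $G_t$ arrives, feed it to the algorithm repeatedly, for as long as the current coloring has more than $2Kk_t$ errors on $G_t$. Then output that coloring.

Each feeding costs more than $2Kk_t$, and at least $1$. Indeed, either the coloring is unchanged and pays for those errors, or a switch costs $n^2$, which exceeds any number of errors.

Consider any finite prefix of the feedings. Let $\Gamma$ be its cost, and $\Sigma$ the sum of its budgets, counted with repetition. Then $\Gamma\ge2K\Sigma$. The comparison interpretation serves the same feedings with at most $\Sigma$ errors and $S^*$ switches. By Lemma 10,

$$\Gamma\le K\Sigma+\alpha(504S^*+84n)\le\Gamma/2+\alpha(504S^*+84n).$$

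Thus there are at most $\Gamma/\alpha\le1008S^*+168n$ switches. The number of feedings is at most $\Gamma$, which is polynomial because $S^*\le nT$. □

For $c\ge1$, take $k_t$ to be $c$ times the number of errors of the partition found by [8]. Every sequence of $c$-approximate clusterings meets these budgets. The algorithm then maintains an $O(c)$-approximate correlation clustering at all times. Its number of switches is within a constant factor of the best such sequence, up to an additive $O(n)$.

## 7. CONCLUSIONS

When visits are not much more expensive than absences, dynamic communities can be identified online within a constant factor of the best interpretation in hindsight. This holds for every switching cost, both for partially observed groups and for arbitrary graphs on the population. For groups, Theorems 1 and 2 give the exact condition for a bounded competitive ratio.

Several questions remain. For groups with large $\kappa$, the optimal deterministic ratio lies between $\Omega(\sqrt\kappa)$ and $O(\kappa)$, and the randomized ratio between $\Omega(\log\kappa)$ and $O(\kappa)$. Our offline factor grows with $\gamma/\alpha$. We have not optimized the constants, which are large in the graph model, nor evaluated the algorithms empirically.
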